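# From One Run to All Schedules: A Golden-Ratio Limit for Forcing–Memory Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule-aware scaling laws are fitted to one training run and then used to predict others. We determine how accurate this can be in the forcing–memory model of online SGD when neither component has a prescribed parametric form. Suppose that the loss curve of a pilot run is known to accuracy $\varepsilon$. Among all pilots built from finitely many constant, polynomial, exponential or shifted power-law pieces, the best error for predicting schedules of the same horizon is $\varepsilon^{\theta_\star+o(1)}$, where

$$
\theta_\star=\frac2\pi\arcsin\frac{3-\sqrt5}{2}=0.2495\ldots
$$

A single drop at the golden section of intrinsic time attains this exponent. Almost every pilot with an even number of equal stages does strictly worse. No pilot of any shape exceeds $1/3$, even if it is tuned to $\varepsilon$, whereas two runs give error $O(\varepsilon)$. We also find the exact exponents of the 8-1-1 protocol: $0.357$ for predicting warmup–stable–decay, and $0.031$ for predicting a run with a different initial ratio of batch size to learning rate. The lower bounds hold in every long-memory and integrable-memory regime and are realized by finite Gaussian SGD systems.

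## 1 Introduction

Schedule-aware scaling laws aim to replace a search over schedules by a few pilot runs (Tissue et al., 2024; Luo et al., 2025; Li et al., 2025). Wang, Liu and Chen (2026), hereafter WLC, derive such a law for joint learning-rate and batch-size schedules. They fit a seven-parameter version to one 8-1-1 run, predict a warmup–stable–decay (WSD) run, and place the model in a phase diagram using the fitted memory exponent.

Their theory is much broader than their fit. It represents forcing and memory as Laplace transforms of spectral measures that may be irregular. One would therefore like to discard the seven-parameter form and predict from this structure alone.

This raises two questions. The first concerns *accuracy*: how well does one observed curve determine another? The second concerns *design*: which pilot determines the others best? Table 1 summarizes our answers.

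**Table 1.** Pilot accuracy $\varepsilon$ gives prediction error $\varepsilon^{\theta+o(1)}$. Except in the first row, the target has the pilot's intrinsic horizon and differs from the pilot from the start.

| Pilot | $\theta$ |
|---|---|
| 8-1-1, predicting WSD with the same prefix | $0.357$ |
| 8-1-1 | $0.031$ |
| Constant, or one shifted power law | $0$ |
| $2m$ equal stages, almost every choice of levels | $\le 0.217$ |
| Any piecewise holomorphic schedule | $\le\theta_\star$ |
| **One drop at $61.8\%$ of intrinsic time** | $\theta_\star=0.2495\ldots$ |
| Any single schedule | $\le 1/3$ |
| Two different constant schedules | $1$ |

### 1.1 Contributions and findings

- **An optimal pilot.** Every piecewise holomorphic pilot conceals one of two kinds of spectral perturbation. Balancing them gives the golden-ratio limit, which one drop attains (Theorem 4).

- **Exact exponents for late changes.** If the first change of a pilot is a jump in its second half, the exponent is the minimum of two arcsines. Later stages have no effect on it (Theorem 2).

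- **A separation between one run and two.** A single pilot of any length has exponent below one (Theorem 5). Two pilots that separate immediately have exponent one, while a shared prefix limits any number of pilots (Theorem 3).

### 1.2 Related work

**Fitting and transferring schedules.** The one-run protocol is due to Li et al. (2025). Luo et al. (2025) fit up to three runs. These works validate parametric predictions empirically. WLC prove an inverse theorem in another direction: given the memory tail, the noisy–clean gap can identify the schedule. Mlodozeniec and Frei (2026) document scaling-law fits that agree on the data and disagree in their predictions. We know of no earlier sharp error exponent or optimal pilot for one-run schedule transfer.

**Analytic continuation.** The closest mathematical result is that of Brown and Grabovsky (2024). A completely monotone function known to accuracy $\varepsilon$ on $[0,b]$ is determined at $x>b$ with exponent $\frac2\pi\arcsin(b/x)$. We use this exponent, and our test function is modeled on the asymptotic form of their eigenfunctions. A related law for ridge bias curves appears in arXiv:2612.50236. Our problem has two unknown functions, observed only through a mixture that the experimenter chooses. The main work is a lower bound that holds across these choices.

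**System identification.** Pandolfi (2015) recovers a relaxation kernel from two measurements by deconvolution, which is the idea behind the positive half of Theorem 3. Our main lower bound adapts the degree duality of Padé approximation and shift-register synthesis (Massey, 1969). It also uses Mikusiński's convolution quotients and a dimension count of Følner type.

## 2 Problem setup and loss dynamics

Functions of time vanish on the negative axis, and $*$ denotes convolution. We write $\|f\|_T=\sup_{[0,T]}|f|$ and $\operatorname{val}f=\inf\operatorname{supp}f$. Functions of bounded variation (BV) are taken right-continuous. Set

$$
\omega(y)=\tfrac2\pi\arcsin\min\{y,1\}.
$$

### 2.1 From online SGD to the response equation

Consider Gaussian least squares with feature eigenvalues $\lambda_j$, initial modal errors $w_j$ and label variance $\sigma^2>0$. Under learning rates $\eta_s$ and batch sizes $B_s$, the expected loss satisfies the exact recursion (WLC, Appendix C.1)

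$$
L_t=\sigma^2+\sum_jw_j\prod_{u<t}q_u(\lambda_j)+\sum_{s<t}\frac{\eta_s^2}{B_s}L_s\sum_j\lambda_j^2\prod_{s<u<t}q_u(\lambda_j),\tag{1}
$$

where $q_u(\lambda)=1-2\eta_u\lambda+(1+1/B_u)\eta_u^2\lambda^2$.

Intrinsic time is $T_t=\sum_{s<t}\eta_s$. Fix $r_0\le\min_s B_s/\eta_s$ and put $\gamma=r_0\eta_s/B_s$ on $[T_s,T_{s+1})$. The small-step form of (1) is

$$
L_\gamma=F+k*(\gamma L_\gamma),\qquad F(t)=\int e^{-xt}\mu(dx),\qquad k(t)=\int e^{-xt}\nu(dx),\tag{2}
$$

with $\mu=\sigma^2\delta_0+\sum_jw_j\delta_{2\lambda_j}$ and $\nu=r_0^{-1}\sum_j\lambda_j^2\delta_{2\lambda_j}$.

We study (2) with its full feedback. A *schedule* is a measurable function with values in $[0,1]$. For a fixed $M$, an *instance* is a pair $(\mu,\nu)$ of positive measures on $[0,\infty)$, each of mass less than $M$, with $\mu(\{0\})>0$.

**Proposition 1 (Exact SGD and the response equation).** Fix a horizon $T$ and let $m_1=\int x\,(\mu+\nu)(dx)$.

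(a) If $\eta=\max_s\eta_s\le1/(2\lambda_{\max})$, then $|L_t-L_\gamma(T_t)|\le C_{M,T}\,\eta(1+m_1)$ whenever $T_t\le T$.

(b) For every instance with $m_1<\infty$ and every small $\varepsilon$, there is a Gaussian system of dimension $O(\varepsilon^{-7})$ with the following property. For each BV schedule $\gamma$, its exact SGD curve matches $L_\gamma$ within $O(\varepsilon)$ using $O(1/\varepsilon)$ steps. The learning rates and integer batch sizes depend only on $\gamma$ and $\varepsilon$.

Part (b) turns our lower bounds, for BV schedules and $m_1<\infty$, into pairs of finite systems obeying (1).

### 2.2 The prediction error

Fix a true instance, a pilot $\gamma$ on $[0,T]$ and a target $\gamma'$ on $[0,T']$. Define

$$
\Delta(\varepsilon)=\sup\Big\{\|\widetilde L_{\gamma'}-L_{\gamma'}\|_{T'}:\ \|\widetilde L_\gamma-L_\gamma\|_T\le\varepsilon\Big\},
$$

where the supremum is over instances $(\widetilde\mu,\widetilde\nu)$. With several pilots, the constraint is imposed on each.

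Suppose the pilot curve is recorded to accuracy $\varepsilon$. Any instance that fits the record within $\varepsilon$ predicts the target within $\Delta(2\varepsilon)$. Conversely, if the record is $L_\gamma$ itself, no prediction has error below $\Delta(\varepsilon)/2$ for every compatible instance.

For lower bounds we assume that the true instance is *full*: for some $c,x_0,N>0$, both measures dominate $cx^{-N}dx$ on $[x_0,\infty)$. An arbitrarily small addition makes any instance full. For example,

$$
\mu=\sigma^2\delta_0+\frac{c\,x^{q_{\mathcal F}-1}dx}{(1+x)^{q_{\mathcal F}+2}},\qquad \nu=\frac{c\,x^{q_{\mathcal K}-1}dx}{(1+x)^{q_{\mathcal K}+2}}
$$

is full and has $m_1<\infty$. Its response exponents are $(q_{\mathcal F},q_{\mathcal K})$. This covers the six long-memory and integrable-memory regimes of WLC, as well as the boundary $q_{\mathcal K}=1$.

Our lower bounds hold at *every* full instance. The competing measures agree with the true ones on $[0,x_0)$, and their density ratios to the true ones tend uniformly to one. Knowing the asymptotic power laws in advance therefore does not remove the obstruction.

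Limits are taken as $\varepsilon\downarrow0$. Constants may depend on $M$, the true instance and the schedules.

## 3 When does one run predict another?

### 3.1 The exact exponent of a late drop

**Theorem 2 (Late pilots).** Let a BV pilot equal a constant $\gamma_0$ on $[0,\tau)$ and jump at $\tau$, where $T/2\le\tau<T$. Let a BV target equal $\gamma_0$ on $[0,\tau')$, where $0\le\tau'\le\tau$, and put $A=T'-\tau'>0$. Define

$$
\theta=\min\left\{\omega\!\left(\frac{T-\tau}{A}\right),\ \omega\!\left(\frac{\tau}{\tau+A}\right)\right\}.\tag{3}
$$

(a) We have $\Delta(\varepsilon)\le\varepsilon^{\theta-o(1)}$.

(b) If the instance is full and $\operatorname{val}(\gamma'-\gamma_0)=\operatorname{val}(\gamma'-\gamma)=\tau'$, then $\Delta(\varepsilon)=\varepsilon^{\theta+o(1)}$.

(c) At a full instance, for every $A>0$, the largest error in the cumulative memory $1*k$ on $[0,A]$ among compatible instances is $\varepsilon^{\theta+o(1)}$.

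The two terms in (3) describe different ambiguities. The drop exposes memory only up to age $T-\tau$, so older memory must be extrapolated. Moreover, the effect of the drop is measured against the curve that would have occurred without it. That curve was observed only up to time $\tau$.

**The 8-1-1 protocol.** Take the nominal fixed-batch schedules, and normalize the peak learning rate times the number of steps to one. The 8-1-1 rate drops to $10^{-1/2}$ and then to $10^{-1}$ of its peak. The WSD rate decays exponentially to $10^{-1}$ of its peak over the last fifth of the steps. Thus

$$
\tau=0.8,\qquad T-\tau=0.1\,(10^{-1/2}+10^{-1})\approx0.0416,\qquad A_{\rm WSD}=\frac{0.18}{\log10}\approx0.0782.
$$

Formula (3) gives $\theta\approx0.357$ for WSD. A target with a different initial ratio and the same intrinsic horizon has $A=T$ and $\theta\approx0.031$.

By part (c), cumulative memory is recovered with exponent $0.80$ up to age $T-\tau$, but with exponent $0.031$ up to age $T$. Without a parametric assumption, a memory exponent fitted to this run mainly describes ages below about $5\%$ of the horizon.

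### 3.2 What additional runs provide

**Theorem 3 (Forked pilots).** Consider any family of pilots of horizon $T$ that equal $\gamma_0$ on $[0,\tau)$, where $0\le\tau<T$. Suppose two of them are BV and take different values at $\tau$. Let the target be BV, with $T'\le T$ and $A=T'-\operatorname{val}(\gamma'-\gamma_0)>0$.

(a) If $A\le T-\tau$, then $\Delta(\varepsilon)=O(\varepsilon)$.

(b) If $A>T-\tau$ and the instance is full, then $\Delta(\varepsilon)=\varepsilon^{\omega((T-\tau)/A)+o(1)}$.

Taking $\tau=0$, two different constant pilots predict every BV target within $O(\varepsilon)$. Further forks from a shared checkpoint never improve the exponent.

## 4 The best single pilot: a golden-ratio limit

For $A=T$, the two terms in (3) agree when $\tau/T=1/\varphi$, where $\varphi=(1+\sqrt5)/2$. Theorem 2 leaves open whether early changes, ramps or many stages could do better. Our main result shows that they cannot.

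Let $\mathcal H$ consist of the functions that are holomorphic on $\operatorname{Re}z>0$, bounded on its bounded subsets, and real on $(0,\infty)$. Call a pilot *piecewise holomorphic* if there are $0=\tau_0<\dots<\tau_\ell=T$ such that each $t\mapsto\gamma(\tau_i+t)$ agrees on $(0,\tau_{i+1}-\tau_i)$ with a function in $\mathcal H$.

This class contains every step schedule. It also allows pieces that are polynomial, exponential, trigonometric or shifted power laws in intrinsic time.

**Theorem 4 (Golden-ratio limit).** Let $T'=T$ and $\theta_\star=\omega(\varphi^{-2})=0.2495\ldots$

(a) At every full instance, every piecewise holomorphic pilot satisfies

$$
\Delta(\varepsilon)\ge\varepsilon^{\theta_\star+o(1)}
$$

for every target with $\operatorname{val}(\gamma'-\gamma)=0$.

(b) A two-stage pilot with its jump at $T/\varphi$ satisfies $\Delta(\varepsilon)\le\varepsilon^{\theta_\star-o(1)}$ for every instance and every BV target.

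The size of the jump affects only constants.

The proof of (a) writes the injected noise $g=\gamma L_\gamma$ as a polynomial in time delays. It then seeks an identity $g*P=Q$ on $[0,T]$ in which $P$ and $Q$ use only short delays. Such an identity allows a change in forcing to cancel a change in memory.

For any $b$, a duality argument gives one of two identities, up to arbitrarily small slack. Either all delays are at most $b$, or they are at most $T-b$ and $P$ starts immediately. These produce the same two ambiguities as a drop at time $T-b$. Both have exponent $\theta_\star$ when $b=T/\varphi^2$.

**Theorem 5 (Other single pilots).** Let the instance be full and let $T'\le T$. In (a)–(c), assume $\operatorname{val}(\gamma'-\gamma)=0$.

(a) If the pilot belongs to $\mathcal H$, then $\Delta(\varepsilon)\ge\varepsilon^{o(1)}$.

(b) If the pilot has $2m$ constant stages of equal length and $T'=T$, then $\Delta(\varepsilon)\ge\varepsilon^{\omega(1/3)+o(1)}$ for almost every choice of levels. Here $\omega(1/3)=0.2163\ldots$

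(c) Every measurable pilot satisfies $\Delta(\varepsilon)\ge\varepsilon^{\omega(T/(T+T'))+o(1)}$.

(d) Fix two different constant targets. The bound in (c) holds for the larger of their two errors uniformly over all pilots, including pilots that depend on $\varepsilon$.

For $T'=T$, the exponent in (c) is $1/3$. Even a pilot twice as long as the target has exponent at most $\omega(2/3)<0.465$. Splitting the same intrinsic time between two runs gives exponent one.

## 5 Conclusion and discussion

The forcing–memory structure supports prediction from one run, but a piecewise holomorphic pilot retains at most about a quarter of the digits of its measurement. One drop at the golden section attains this limit.

This does not contradict the experiments of WLC. Their WSD target is comparatively close to the pilot, and a correct parametric form supplies additional information. Our results show that a guarantee better than (3) must rely on information of this kind.

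Two limitations remain. We determine exponents and do not control constants. Also, the optimum over all measurable pilots is located only between $\theta_\star$ and $1/3$. Theorem 4 does not cover pieces whose continuation is singular in the right half-plane, such as linear decay in the step index at fixed batch size.

## Organization of the appendices

Appendix A collects the analytic tools. Appendix B converts a convolution identity into a lower bound. Appendix C proves Theorems 2 and 3, Appendix D proves Theorems 4 and 5, and Appendix E proves Proposition 1.

## A Analytic tools

Beyond elementary complex analysis, we use one classical result (Ahlfors and Heins, 1949; Boas, 1954, Chapter 7). If $f\in L^1[0,\infty)$ is nonzero, then

$$
\frac1s\log\left|\int_0^\infty e^{-su}f(u)\,du\right|\longrightarrow-\operatorname{val}f\tag{4}
$$

as $s\to+\infty$ outside a set of finite logarithmic measure. This is the Ahlfors–Heins theorem for the Laplace transform, with the limit identified by the Paley–Wiener theorem. By truncation, it implies Titchmarsh's identity

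$$
\operatorname{val}(f_1*f_2)=\operatorname{val}f_1+\operatorname{val}f_2
$$

for locally integrable functions.

The class $\mathcal H$ contains $F$ and $k$. It is closed under sums, products, the shifts $f\mapsto f(\cdot+c)$ for $c\ge0$, and convolution, since

$$
(f_1*f_2)(z)=z\int_0^1f_1(z(1-y))f_2(zy)\,dy.
$$

For $f_1,f_2\in\mathcal H$, the equation

$$
u=f_1+f_2\cdot(k*u)\tag{5}
$$

has its unique locally bounded solution in $\mathcal H$. Indeed, on $|z|\le R$ the $j$th term of its Neumann series is bounded by $C_R(C_RM|z|)^j/j!$.

Write $g=\gamma L_\gamma$ and $g'=\gamma'L_{\gamma'}$ for the true instance. For a competing instance, put

$$
\kappa=\widetilde k-k,\qquad E_\gamma=\widetilde F-F+\kappa*g.
$$

**Lemma 6 (Exact linearization).** For every schedule,

$$
e^{-MT}\|\widetilde L_\gamma-L_\gamma\|_T\le\|E_\gamma\|_T\le(1+MT)\|\widetilde L_\gamma-L_\gamma\|_T.
$$

Moreover, $\operatorname{val}(g'-g)=\operatorname{val}(\gamma'-\gamma)$, and $g$ is BV if $\gamma$ is BV.

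*Proof.* Subtracting the two response equations gives

$$
\widetilde L_\gamma-L_\gamma=E_\gamma+\widetilde k*\big(\gamma(\widetilde L_\gamma-L_\gamma)\big).
$$

The inequalities follow from $0\le\widetilde k\le M$ and Gronwall's lemma.

If two schedules agree on $[0,t]$, so do their losses and injections. Conversely, if $g=g'$ there, then (2) gives $L_\gamma=L_{\gamma'}>0$, so $\gamma=\gamma'$ there. Finally, $F$ and $k$ are bounded and monotone, so $L_\gamma=F+k*g$ is BV. ∎

**Lemma 7 (Continuation).** Let $f\in\mathcal H$ range over a family that is uniformly bounded on each bounded set. If $|f|\le C\varepsilon$ on $(0,b]$, then $|f|\le\varepsilon^{\omega(b/x)-o(1)}$ on $(0,x]$, uniformly over the family.

*Proof.* The function $h(z)=\frac2\pi\operatorname{Re}\arcsin(b/z)$ is bounded and harmonic on the right half-plane minus $(0,b]$. It equals one on the slit and zero on the imaginary axis away from the origin. It is $O(1/R)$ on $|z|=R$.

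Apply the maximum principle to $\log|f|+h\log(1/\varepsilon)$ on the slit half-disc of radius $R$. This subharmonic function is bounded above, so the origin may be omitted from the boundary. We obtain

$$
|f(t)|\le C_R\,\varepsilon^{\omega(b/t)-O(1/R)}.
$$

Let $\varepsilon\downarrow0$ and then $R\to\infty$. ∎

**Lemma 8 (Spectral approximation).** Fix $\xi,x_0,\overline T>0$. There are $R$ and $C$ with the following property. Let $f$ be holomorphic near $D=\{|z|\le R,\ \operatorname{Re}z\ge-\xi\}$, real on the real axis, and bounded by one on $D$. For every $n\ge1$, there is a real function $\rho$ supported in $[x_0,\infty)$ such that

$$
|\rho(x)|\le Ce^{\xi n-\xi x},\qquad\left|f(t)-\int e^{-xt}\rho(x)\,dx\right|\le Ce^{-n}\quad(0\le t\le\overline T).
$$

*Proof.* Applying the result to $e^{x_0z}f(z)$ and translating $\rho$ reduces the claim to $x_0=0$. We may take real parts at the end. By Cauchy's formula, it suffices to approximate $1/(\zeta-t)$ uniformly for $\zeta\in\partial D$. Take $R\ge4\max\{\xi,\overline T\}$.

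If $\operatorname{Re}\zeta=-\xi$, the density $-e^{x\zeta}$ represents this kernel exactly.

If $|\zeta|=R$, put $r(z)=z/(z+R)$ and use

$$
a_\zeta(t)=\frac{1-(r(t)/r(\zeta))^j}{\zeta-t},\qquad j=\left\lceil\frac{n}{\log(R/(2\overline T))}\right\rceil.
$$

Since $|r(\zeta)|\ge1/2$, the error on $[0,\overline T]$ is at most $C(2\overline T/R)^j\le Ce^{-n}$.

The rational function $a_\zeta$ vanishes at infinity and has its only pole at $-R$. It is therefore the Laplace transform of

$$
x\mapsto\frac1{2\pi i}\oint_{|z+R|=R/2}e^{xz}a_\zeta(z)\,dz.
$$

On this circle, $|r(z)/r(\zeta)|\le6$ and $|\zeta-z|\ge R/4$. The density is thus bounded by $C6^je^{-Rx/2}$. Choose $R$ so large that $\log6\le\xi\log(R/(2\overline T))$. ∎

## B Perturbations that a pilot cannot see

A *relation of depth $d\ge0$* for a pilot is a pair of finite sums

$$
P=\sum_jp_j*\alpha_j,\qquad Q=\sum_jq_j*\alpha_j
$$

such that $g*P=Q$ almost everywhere on $[0,T]$. Here $p_j,q_j\in\mathcal H$, and the $\alpha_j$ are finite signed measures on $[0,d]$.

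**Lemma 9 (From a relation to a lower bound).** Suppose the instance is full and $(P,Q)$ is a relation of depth $d$ for every observed pilot.

(a) If $W=g'*P-Q$ has $w=\operatorname{val}W<T'$, then

$$
\Delta(\varepsilon)\ge\varepsilon^{\omega(d/(d+T'-w))+o(1)}.
$$

(b) If $v=\operatorname{val}P<A$, then some compatible instance has $|(1*\kappa)(A)|\ge\varepsilon^{\omega(d/(d+A-v))+o(1)}$.

*Proof.* Fix $\xi>0$, put $b=d+2\xi$, and let $\overline T$ exceed all horizons involved.

*Step 1: a test function.* Define

$$
U_n(z)=e^{-n}\cosh\left(\frac{2n}{\pi}\arccos\frac bz\right),\qquad\operatorname{Re}z>0.
$$

Across $(0,b]$, the two boundary values of the arccosine are imaginary and opposite. Since $\cosh$ is even, $U_n$ is holomorphic on the whole half-plane and $|U_n|\le e^{-n}$ on $(0,b]$. The real part of the arccosine lies in $[0,\pi/2)$, so $|U_n|\le1$ everywhere.

For $t\ge0$, set

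$$
V_n(t)=U_n(t+b)=\tfrac12e^{-n\omega(b/(b+t))}+O(e^{-n}).\tag{6}
$$

*Step 2: replacing delays by holomorphic functions.* Put

$$
u_j(z)=\int U_n(z+d-y)\,\alpha_j(dy),\qquad f_P(z)=\sum_j(p_j*u_j)(z+2\xi),
$$

and define $f_Q$ in the same way using the $q_j$. Both functions are holomorphic on $\operatorname{Re}z>-2\xi$ and bounded on bounded sets, uniformly in $n$.

For $t\ge y+2\xi$, we have $U_n(t+d-y)=V_n(t-y-2\xi)$. For $0<t<y+2\xi$, its absolute value is at most $e^{-n}$. Hence $u_j=\delta_{2\xi}*\alpha_j*V_n+O(e^{-n})$ on $(0,\infty)$. It follows that, on $[0,\overline T]$,

$$
f_P=P*V_n+O(e^{-n}),\qquad f_Q=Q*V_n+O(e^{-n}).
$$

*Step 3: the competing instance.* Lemma 8 gives densities $\rho_P$ and $\rho_Q$ for these functions. Set

$$
\widetilde\nu=\nu+e^{-2\xi n}\rho_P\,dx,\qquad\widetilde\mu=\mu-e^{-2\xi n}\rho_Q\,dx.
$$

The added densities are supported in $[x_0,\infty)$ and bounded by $Ce^{-\xi n-\xi x}$. By fullness, they are uniformly $o(1)$ relative to the true measures. Thus $(\widetilde\mu,\widetilde\nu)$ is an instance for large $n$.

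For each pilot,

$$
E_\gamma=e^{-2\xi n}\big[(g*P-Q)*V_n+O(e^{-n})\big]=O(e^{-n})\quad\text{on }[0,T].
$$

The constant is uniform over pilots because $0\le g\le Me^{MT}$. By Lemma 6, the instance is compatible whenever $n\ge\log(C/\varepsilon)$.

*Step 4: the target.* Put $\psi(u)=\omega(b/(b+T'-u))$. By (6),

$$
e^{2\xi n}E_{\gamma'}(T')=\frac12\int_w^{T'}W(u)e^{-n\psi(u)}\,du+O(e^{-n}).
$$

The function $\psi$ has positive derivative on $[w,T')$, and $\psi(w)<1$. After the substitution $y=\psi(u)$, the integral is the Laplace transform of an integrable function whose support starts at $\psi(w)$. By (4),

$$
|E_{\gamma'}(T')|=e^{-n(\psi(w)+2\xi+o(1))}
$$

outside a set of $n$ of finite logarithmic measure.

We can choose $n\ge\log(C/\varepsilon)$ outside this set with $n\sim\log(1/\varepsilon)$. Lemma 6 then gives $\Delta(\varepsilon)\ge\varepsilon^{\psi(w)+2\xi+o(1)}$. Letting $\xi\downarrow0$ proves (a).

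For (b), note that $1*\kappa=e^{-2\xi n}[(1*P)*V_n+O(e^{-n})]$. Repeat Step 4 with $W=1*P$ and $T'=A$. ∎

## C Late drops and forked pilots

Put $a=T-\tau$ and $g_0=\gamma_0L_{\gamma_0}$. By (5), $g_0\in\mathcal H$. For a competing instance, define

$$
\Phi=\widetilde F-F+\kappa*g_0,\qquad J=1*\kappa.
$$

These functions belong to $\mathcal H$ and are bounded on bounded sets, uniformly over competitors.

For a BV target that equals $\gamma_0$ before $\tau'$, we have $E_{\gamma'}=\Phi+J*d(g'-g_0)$. The Stieltjes measure here is supported in $[\tau',T']$. Therefore

$$
\|E_{\gamma'}\|_{T'}\le\|\Phi\|_{T'}+C\|J\|_A.\tag{7}
$$

**Lemma 10 (Inverting a jump).** If $\chi$ is BV on $[0,a]$ and $\chi(0)\ne0$, there is a finite measure $\beta$ on $[0,a]$ with $\beta*\chi=1$ there and $\beta(\{0\})\ne0$.

*Proof.* Write $\chi=1*(\chi(0)\delta_0+\alpha)$, where $\alpha$ has no atom at zero. For large $s$, $\int e^{-su}|\alpha|(du)<|\chi(0)|$. The Neumann series for the inverse of $\chi(0)\delta_0+\alpha$ converges in this weighted norm. Its restriction to $[0,a]$ is the required measure. ∎

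*Proof of Theorem 2.* Let $\chi(t)=(g-g_0)(\tau+t)$. Then $\chi(0)=(\gamma(\tau)-\gamma_0)L_\gamma(\tau)\ne0$. Take $\beta$ from Lemma 10.

*Upper bounds.* Compatibility and Lemma 6 give

$$
\Phi=O(\varepsilon)\ \text{on }[0,\tau],\qquad\Phi(\tau+t)+(\kappa*\chi)(t)=O(\varepsilon)\ \text{for }t\in[0,a].
$$

Convolving the second estimate with $\beta$ yields

$$
J(t)+\int_{[0,t]}\Phi(\tau+t-u)\,\beta(du)=O(\varepsilon).
$$

Since $a\le\tau$, the function

$$
H(z)=\int_{[0,a]}\Phi(\tau+z-u)\,\beta(du)
$$

belongs to $\mathcal H$. For $t<u\le a$, the argument $\tau+t-u$ lies in $[0,\tau]$, where $\Phi=O(\varepsilon)$. Hence $J+H=O(\varepsilon)$ on $[0,a]$.

Two applications of Lemma 7 give

$$
\|J+H\|_A\le\varepsilon^{\omega(a/A)-o(1)},\qquad\|H\|_A\le C\|\Phi\|_{\tau+A}\le\varepsilon^{\omega(\tau/(\tau+A))-o(1)}.
$$

Thus $\|J\|_A\le\varepsilon^{\theta-o(1)}$, which is the upper bound in (c). Since $T'\le\tau+A$, inequality (7) and Lemma 6 prove (a).

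*First lower bound.* Take

$$
P=1*\delta_a,\qquad Q=(g_0*1)*\delta_a.\tag{8}
$$

Because $g-g_0$ vanishes before $\tau$, this is a relation of depth $a$. We have $\operatorname{val}P=a$ and $W=(g'-g_0)*P$. If $a<A$, then $\operatorname{val}W=\tau'+a<T'$, and Lemma 9 gives the exponent $\omega(a/A)$ in both (b) and (c). If $a\ge A$, this term does not attain the minimum in (3).

*Second lower bound.* Take

$$
P=1*\beta,\qquad Q=(g_0*1)*\beta+(1*1)*\delta_\tau.
$$

On $[0,T]$ we have $g=g_0+\delta_\tau*\chi$, so $g*P=Q$. The depth is $\tau$ because $a\le\tau$. The atom of $\beta$ at zero gives $\operatorname{val}P=0$.

On $[0,\min\{T,T'\}]$ we have $W=(g'-g)*P$, so $\operatorname{val}W=\tau'$. Lemma 9 gives the exponent $\omega(\tau/(\tau+A))$ in both (b) and (c). ∎

*Proof of Theorem 3.* Let $g^{(1)},g^{(2)}$ be the injections of the two distinguished pilots, and put $\chi=(g^{(1)}-g^{(2)})(\tau+\cdot)$. Subtracting their residuals gives $\kappa*\chi=O(\varepsilon)$ on $[0,a]$. Lemma 10 gives $\|J\|_a=O(\varepsilon)$.

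The residual of the first pilot is $\Phi+J*d(g^{(1)}-g_0)$, and this measure is supported in $[\tau,T]$. Hence $\|\Phi\|_T=O(\varepsilon)$. Inequality (7) proves (a), and together with Lemma 7 it proves the upper bound in (b).

The pair (8) is a relation for every pilot in the family. Lemma 9 gives the matching lower bound. ∎

## D Proof of the golden-ratio limit

**Lemma 11 (The injection is a polynomial in delays).** For a piecewise holomorphic pilot, there are $G_i\in\mathcal H$ such that $g=\sum_iG_i*\delta_{\tau_i}$ almost everywhere on $[0,T]$.

*Proof.* Suppose the terms with $j<i$ represent $g$ before $\tau_i$. Define

$$
s_i(t)=\sum_{j<i}G_j(t+\tau_i-\tau_j),\qquad \ell_i(t)=F(t+\tau_i)+\sum_{j<i}(k*G_j)(t+\tau_i-\tau_j).
$$

Both belong to $\mathcal H$. Let $\gamma_i\in\mathcal H$ describe the next piece. On that piece, the equation $g=\gamma(F+k*g)$ becomes

$$
s_i+G_i=\gamma_i\,(\ell_i+k*G_i).
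$$

This has the form (5), so it has a solution $G_i\in\mathcal H$. Induction completes the proof. ∎

**Lemma 12 (Padé dichotomy with real delays).** Let $G=\sum_uG_uz^u$ be a finite formal sum over a field, with real exponents $u\ge0$. Let $h=T/N$ for an integer $N$, let $b\in[h,T)$ be a multiple of $h$, and put $d=T-b+h$. There is a nonzero finite sum $X$ with one of the following properties.

(i) The exponents of $X$ lie in $[0,b]$, and $GX$ has no exponent in $(b,T)$.

(ii) The exponents of $X$ lie in $[0,d)$, its least exponent is below $h$, and $GX$ has no exponent in $[d,T)$.

*Proof.* Let $S\subset\mathbb R/h\mathbb Z$ consist of zero and the classes of $\pm u$ for the exponents $u$ of $G$. Its $m$-fold sumsets $S_m$ are nested and satisfy $|S_m|\le(m+1)^{|S|}$. Since this growth is polynomial, some $m$ satisfies

$$
|S_{m+2}|<(1+1/N)|S_m|.
$$

For an interval $I$, let $\mathcal X_m(I)$ be the span of the $z^u$ with $u\in I$ and $u\bmod h\in S_m$. If $I$ is half-open of length $jh$, this space has dimension $j|S_m|$.

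Keeping the part of $GX$ with exponents in $[d,T)$ defines a linear map

$$
\Pi:\mathcal X_{m+1}([0,d))\longrightarrow\mathcal X_{m+2}([d,T)).
$$

Let $Y=\Pi\mathcal X_{m+1}([h,d))$. Consider the coordinate projection of $Y$ onto $\mathcal X_m([d,T))$.

*If this projection is onto,* then

$$
\operatorname{codim}Y\le N(|S_{m+2}|-|S_m|)<|S_m|\le\dim\mathcal X_{m+1}([0,h)).
$$

Hence some nonzero $X_0\in\mathcal X_{m+1}([0,h))$ has $\Pi X_0=\Pi X_1$ with $X_1\in\mathcal X_{m+1}([h,d))$. The difference $X_0-X_1$ satisfies (ii).

*If it is not onto,* there are coefficients $c_t$, not all zero and indexed by $t\in[d,T)$ with class in $S_m$, such that

$$
\sum_tc_tG_{t-u}=0\tag{9}
$$

for every $u\in[h,d)$ with class in $S_{m+1}$. For any other $u\in[h,d)$, every term in (9) vanishes. Thus (9) holds throughout $[h,d)$.

Set $X=\sum_tc_tz^{T+h-t}$. Its exponents lie in $(h,b]$. The coefficient of $z^y$ in $GX$ is the left side of (9) at $u=T+h-y$, which vanishes for $y\in(b,T]$. This proves (i). ∎

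*Proof of Theorem 4.* By Titchmarsh's identity, $(\mathcal H,+,*)$ is a commutative ring without zero divisors. Apply Lemma 12 over its field of fractions to $G=\sum_iG_iz^{\tau_i}$, with $G_i$ from Lemma 11. Clear denominators so that the coefficients of $X$ lie in $\mathcal H$.

Interpret $z^u$ as convolution with $\delta_u$, and let $P$ correspond to $X$. Let $Q$ correspond to the terms of $GX$ with exponent at most $b$ in case (i), or at most $d$ in case (ii). All remaining terms have delay at least $T$, so $(P,Q)$ is a relation of depth $b$ or $d$, respectively.

A nonzero member of $\mathcal H$ vanishes on no interval. Hence $v=\operatorname{val}P$ is the least exponent of $X$. On $[0,T]$ we have $W=(g'-g)*P$, so Lemma 6 and Titchmarsh's identity give $\operatorname{val}W=v$.

In case (i), $v\le b$, and Lemma 9 gives an exponent at most

$$
\omega\!\left(\frac b{b+T-v}\right)\le\omega\!\left(\frac bT\right).
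$$

In case (ii), it gives an exponent at most $\omega(d/(d+T-h))$.

Let $N\to\infty$ and choose $b\to T/\varphi^2$. Then $d\to T/\varphi$. Since $\varphi^{-1}/(1+\varphi^{-1})=\varphi^{-2}$, both bounds tend to $\theta_\star$. This proves (a).

Part (b) is Theorem 2(a) with $\tau=T/\varphi>T/2$, $\tau'=0$ and $A=T$. ∎

*Proof of Theorem 5.* For (a)–(c) we exhibit a relation with $\operatorname{val}P=0$. Then $\operatorname{val}W=0$, and Lemma 9 applies.

(a) By (5), $g\in\mathcal H$. The pair $P=1$, $Q=g*1$ has depth zero.

(b) Let $h=T/(2m)$ and denote the levels by $\gamma_i$. We seek $X=1+\sum_{j=1}^{m-1}X_jz^{jh}$ such that $GX$ has no exponent in $(T/2,T)$. For $m=1$, take $X=1$. For $m\ge2$, this is a linear system with matrix $(G_{m+i-j})_{i,j=1}^{m-1}$.

For $i\ge1$, the value

$$
c_i=G_i(0+)=(\gamma_i-\gamma_{i-1})L_\gamma(ih)
$$

is the jump of $g$ at $ih$. The determinant of the system, computed with convolution, equals

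$$
\det(c_{m+i-j})\frac{t^{m-2}}{(m-2)!}+o(t^{m-2})\qquad(t\downarrow0).
$$

The polynomial $\det(c_{m+i-j})$ is nonzero because it contains the monomial $c_m^{m-1}$.

Draw the levels independently and uniformly. The positive number $L_\gamma(ih)$ depends only on earlier levels, so each $c_i$ has a conditional density given those levels. The vector $(c_i)$ therefore has a density, and the determinant is almost surely nonzero. Solving the system and clearing denominators gives a relation of depth $T/2$ with $\operatorname{val}P=0$.

(c) Take $P=1$ and $Q=1*\alpha$, where $\alpha(dy)=g(y)\mathbf 1_{[0,T]}(y)\,dy$. This relation has depth $T$.

(d) In the construction for (c), $|\alpha|([0,T])\le TMe^{MT}$. Steps 1–3 of Lemma 9 are therefore uniform over pilots, and $\kappa$ does not depend on the pilot.

For two different constant targets $\gamma'$ and $\gamma''$, the forcing perturbation cancels:

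$$
E_{\gamma'}-E_{\gamma''}=\kappa*(g'-g'').
$$

Apply Step 4 with $W=(g'-g'')*1$. This function is independent of the pilot and has $\operatorname{val}W=0$. At least one of the two residuals is half as large as their difference, and Lemma 6 completes the proof. ∎

## E Transfer to exact SGD

*Proof of Proposition 1.* (a) For $y=\eta_u\lambda\le1/2$, we have

$$
0\le q_u(\lambda)\le e^{-y},\qquad|q_u(\lambda)-e^{-2y}|\le2y^2.
$$

Telescoping over a block of steps of intrinsic length $v$ gives

$$
\Big|\prod_uq_u(\lambda)-e^{-2\lambda v}\Big|\le2e^{1/2}\eta\lambda\,(\lambda v)e^{-\lambda v}\le2\eta\lambda.
$$

Replacing these products by exponentials thus changes the forcing and the normalized memory by at most $\eta m_1$.

The functions $F$ and $k$ are $m_1$-Lipschitz, and $L_\gamma$ is $C(1+m_1)$-Lipschitz. Since $\gamma$ is constant on each step, the values $L_\gamma(T_t)$ satisfy (1) up to an error $C\eta(1+m_1)$. The coefficient of $L_s$ in (1) is at most $M\eta_s$, so the discrete Gronwall inequality proves (a).

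(b) Keep $\sigma^2=\mu(\{0\})$. Move all other mass of both measures to the nearest point of the grid $\varepsilon\mathbb Z\cap[\varepsilon,1/\varepsilon]$. The mass above $1/\varepsilon$ is at most $\varepsilon m_1$, so $F$ and $k$ change by $O(\varepsilon)$ on $[0,T]$.

Put $r_0=\varepsilon^{-5}$. At a grid point $x$ with masses $\mu_x$ and $\nu_x$, use the eigenvalue $\lambda=x/2$ with multiplicity $\max\{1,\lceil r_0\nu_x/\lambda^2\rceil\}$. Give these modes total initial error $\mu_x$, and use the identity feature map. Rounding adds memory mass at most $\varepsilon^3$ at each of at most $\varepsilon^{-2}$ grid points. The dimension is $O(\varepsilon^{-7})$.

Finally, take

$$
\eta_s=\varepsilon,\qquad B_s=\left\lceil\frac{r_0\varepsilon}{\max\{\gamma(s\varepsilon),\varepsilon\}}\right\rceil.
$$

Because $\gamma$ is BV, the resulting schedule is within $O(\varepsilon)$ of it in $L^1$. By Gronwall's lemma, these modifications change the solution of (2) by $O(\varepsilon)$. The new first moment is at most $m_1+O(\varepsilon)$, and $\eta\lambda_{\max}\le1/2$. Part (a) completes the proof. ∎
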